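# The Limit Shape of Multi-Hyperplane Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A Multi-hyperplane Machine (MM) predicts the class of its highest hyperplane, so every model has a convex upper envelope. Tangents to any strictly convex function can classify a given training set. We ask which function is selected when the weights must be as small as possible. For $T$ examples in $\mathbb R^D$ drawn from overlapping classes, we show that zero training loss requires a largest weight of exact order $(T^2\log T)^{1/D}$, and a squared Frobenius norm of exact order $T^{1+4/D}(\log T)^{2/D}$. We then prove that the rescaled envelope of the maximum-margin MM converges. The gradient of its limit is the optimal transport map from the class overlap $\sum_{i<j}p_ip_j$ to a ball. For uniform inputs with random label noise, the MM of least Frobenius norm has the same limit, whatever the target concept.

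## 1. Introduction

The MM model (Aiolli & Sperduti, 2005; Wang et al., 2011) extends the linear multi-class SVM by giving each class several hyperplanes. Djuric et al. (2020) showed that it can classify any consistent training set: take a strictly convex function and label its tangent at each example with that example's class. They also observed that their trained models have a convex envelope with its minimum near the middle of the data. Their construction leaves the convex function free, and does not say how large the weights must be.

Known estimates of this size are far apart. When classes overlap, the closest examples with different labels are about $T^{-2/D}$ apart. The best Lipschitz classifier with unit margin therefore has slope of order $T^{2/D}$ (cf. von Luxburg & Bousquet, 2004). Tangents to a paraboloid, which Siahkamari et al. (2020) also use for interpolation, need slope of order $T^{4/D}$. Minimum-norm interpolants of noise have been analyzed for univariate ReLU networks (Joshi et al., 2024). The closest results in spirit are the affine-invariant limit shapes of random convex polygons (Bárány, 1999) and of convex hull peeling (Calder & Smart, 2020). We know of no earlier sharp rate or limit shape for MMs.

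In this paper we find both, in every fixed dimension. We show that an MM needs slopes larger than those of an arbitrary Lipschitz classifier by a factor of order $(\log T)^{1/D}$. We characterize the possible limiting envelopes by a Monge–Ampère inequality, and deduce that maximizing the margin solves an optimal transport problem. That max-affine functions solve transport problems with prescribed masses is classical (Aurenhammer et al., 1998). Here no masses are prescribed, and the transport problem arises from the labels alone.

## 2. Preliminaries and background

This section fixes the model, the assumptions on the data, and the facts about convex functions that we use.

### 2.1. Multi-hyperplane Machines

An MM is a finite set of affine functions $w_j^\top x+b_j$, each assigned to one of $M$ classes. Its *envelope* is their maximum. It *fits* a sample if its hinge loss is zero: at each example, some hyperplane of the correct class exceeds all hyperplanes of other classes by at least one. The number of hyperplanes is unrestricted, and biases are not penalized. Minimizing over all MMs that fit, we define

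$$L_T=\min\ \max_j\|w_j\|,\qquad R_T=\min\ \sum_j\|w_j\|^2 .$$

Thus $1/L_T$ is the best margin with weights of norm at most one, and $R_T$ is the least value of the regularizer $\|\mathbf W\|_F^2$.

Consider a convex function $h$ with a chosen tangent (supporting affine function) $\ell_a$ at each example $x_a$. It *serves* the ordered pair $(a,b)$ if

$$h(x_b)\ge \ell_a(x_b)+1. \tag{1}$$

It *fits* the sample if it serves all pairs with different labels. The envelope of a fitting MM fits. Conversely, the labeled tangents of a fitting function form a fitting MM.

The *cost* of a set of pairs is the least Lipschitz constant of a convex function serving them. Adding a convex function preserves (1), so cost is subadditive.

### 2.2. Data model

The $T$ examples are independent, with joint density $p_i(x)$ of input $x$ and label $i$. The $p_i$ are bounded, continuous almost everywhere, and supported in the unit ball $\mathbb B$, whose volume is $\omega$. We set

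$$q=\sum_{i<j}p_ip_j,\qquad a_T=(T^2\log T)^{1/D},$$

and assume that the *overlap* $q$ has positive integral. Positive constants $c,C$ may depend on $D$ and the $p_i$. "With high probability" (w.h.p.) means with probability tending to one.

### 2.3. Convex functions and optimal transport

By Alexandrov's theorem, a convex function $h$ has a second-order Taylor expansion almost everywhere. Its Monge–Ampère measure is $\mu_h(A)=\operatorname{vol}\partial h(A)$. The absolutely continuous part of $\mu_h$ has density $\det\nabla^2h$ (McCann, 1997). If $h$ is $\lambda$-Lipschitz, the total mass is at most $\omega\lambda^D$.

An absolutely continuous finite measure is carried to any measure of equal mass by an almost everywhere unique gradient of a convex function (Brenier, 1991; McCann, 1995). Applying this to a ball and taking the Legendre transform gives the following.

**Fact.** *For each compactly supported measure $m$ of mass $\omega\lambda^D$, exactly one convex $\lambda$-Lipschitz function $h$ on $\mathbb R^D$ has $h(0)=0$ and $\mu_h=m$.*

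We write $\varphi$ for this function when $m$ has density $\omega q/\int q$. Its gradient is the optimal transport map from $q/\int q$ to the uniform distribution on $\mathbb B$.

## 3. Cost of representability

We first determine how large the weights of a fitting model must be.

**Theorem 1.** *With high probability,*

$$c\,a_T\le L_T\le C\,a_T,\qquad c\,Ta_T^2\le R_T\le C\,Ta_T^2 .$$

Appendix A contains the proof. The intuition is that two differently labeled examples at distance $d$ force a change of slope of $2/d$, which takes up volume of order $d^{-D}$ in weight space. There are about $T^2d^D$ such pairs. Each of about $\log T$ dyadic distances therefore contributes volume $T^2$.

The proof also shows that a fitting MM needs $\Omega(T)$ hyperplanes, however large its weights. Counting sign patterns gives only $T/\log T$, and that logarithm does occur for worst-case inputs (Csikós et al., 2019).

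## 4. Connection between MM and optimal transport

By Theorem 1, envelopes should be divided by $a_T$. The next result says which limits can occur.

**Theorem 2.** *There are numbers $\kappa_T$, depending only on $T$ and $D$ and bounded away from $0$ and $\infty$, such that the following hold along any sequence with $\kappa_T\to\kappa$.*

*(a) Suppose that $h_T$ fits the sample, and that $h_T/a_T$ converges in distribution to $h$, locally uniformly on an open set. Then almost surely $\det\nabla^2h\ge\kappa q$ almost everywhere on that set.*

*(b) Let $\psi$ be convex and $\lambda$-Lipschitz, with $\det\nabla^2\psi\ge\kappa q$ almost everywhere, and let $\varepsilon>0$. Then w.h.p. some $(\lambda+\varepsilon)a_T$-Lipschitz convex function fits the sample and is within $\varepsilon a_T$ of $a_T\psi$ on $\mathbb B$.*

Appendix B contains the proof. The theorem says that each region of input space claims a volume of weight space proportional to its overlap. A maximum-margin model must pack these volumes into the smallest possible ball, and this determines its shape.

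**Theorem 3.** *In probability,*

$$\frac{\omega L_T^D}{\kappa_T\,T^2\log T\,\int q}\to1 .$$

*If $h_T$ is the envelope of any fitting MM with $\max_j\|w_j\|\le(1+o(1))L_T$, then*

$$\frac{h_T-h_T(0)}{L_T}\to\varphi$$

*in probability, locally uniformly on $\mathbb R^D$.*

*Proof.* It suffices to treat subsequences with $\kappa_T\to\kappa$. Define $\lambda$ by $\omega\lambda^D=\kappa\int q$. Theorem 2(b) with $\psi=\lambda\varphi$ gives $L_T\le(\lambda+o(1))a_T$ in probability.

By the Arzelà–Ascoli theorem, the pairs $\big((h_T-h_T(0))/a_T,\ L_T/a_T\big)$ are tight. Let $(h,\lambda')$ be a limit in distribution. Then $h$ is $\lambda'$-Lipschitz and $\lambda'\le\lambda$. By Theorem 2(a),

$$\omega\lambda^D=\kappa\int q\le\int\det\nabla^2h\le\mu_h(\mathbb R^D)\le\omega\lambda'^D .$$

Hence $\lambda'=\lambda$ and $\mu_h$ has density $\kappa q$. The Fact gives $h=\lambda\varphi$. □

In particular, the minimizers of the envelope approach those of $\varphi$. These are the Monge–Kantorovich medians (Chernozhukov et al., 2017) of the overlap, with the uniform ball as reference distribution.

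## 5. Frobenius-regularized MM

The Frobenius norm also rewards examples for sharing a hyperplane. Under the kind of label noise used in the experiments of Djuric et al. (2020), this does not change the limit.

**Theorem 4.** *Let inputs be uniform on a convex body $\Omega\subseteq\mathbb B$. Let labels follow a concept that is continuous almost everywhere, each being replaced with probability $\tau>0$ by a uniformly random class. There is $\nu\in(0,1]$, depending only on $D$, $M$ and $\tau$, such that in probability*

$$\frac{R_T}{TL_T^2}\to\frac{\nu D}{D+2}.$$

*If $h_T$ is the envelope of an MM attaining $R_T$, then up to additive constants $h_T/L_T\to\varphi$ in probability, locally uniformly in the interior of $\Omega$.*

Appendix C contains the proof. The constant $\nu$ is the least asymptotic number of hyperplanes per example. Thus the fewest hyperplanes and the largest margin can asymptotically be achieved together.

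## 6. Examples

**One dimension.** Here $\varphi'=2F-1$, where $F$ is the distribution function of $q/\int q$. The envelope has its minimum at a median of the overlap, which may differ from the median of the inputs. A constant overlap gives a parabola.

**Noisy checkerboard.** The overlap is constant on the square, so $\nabla\varphi$ is the optimal transport map from the square to the disk. The limit depends on neither the pattern nor the noise level. It is not a paraboloid, since no affine map takes a square to a disk.

## 7. Conclusion

We determined the order of the weights that an MM needs to fit overlapping classes, and identified the optimal envelope as a transport potential. The results concern exact minimizers in fixed dimension. They do not cover SGD iterates or classes with zero overlap. We have not shown that $\kappa_T$ converges, and the Frobenius limit shape for non-uniform data remains open.

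## Appendix

We work with Poisson samples in which class $i$ has intensity $Tp_i$, and the $p_i$ need not be normalized. A sample of size $T$ can be coupled to lie w.h.p. between the Poisson samples with intensities $(1\pm\varepsilon)Tp_i$. We apply lower bounds to the smaller sample and constructions to the larger, and let $\varepsilon\to0$. Expectations of sums over points are computed by the Mecke formula (Last & Penrose, 2017).

Put

$$r=T^{-1/D},\qquad s=r/\log T,\qquad r_0=r^2(\log T)^{-1/(2D)} .$$

Pairs always have different labels. A pair is *near* if its length lies in $[r_0,r]$. With high probability no pair is shorter, since $T^2r_0^D\to0$. The tangents of $\|x\|^2/r^2$ serve all longer pairs at cost $2/r^2=o(a_T)$. So only near pairs matter.

### A. Proof of Theorem 1

**Lemma 1.** *Let $h$ be convex and $L$-Lipschitz, and put $u=L/K$. The union of any family of balls $B(x,R)$ with $x\in\mathbb B$ and $\operatorname{diam}\partial h(B(x,R))\ge KR$ has volume at most $C(u+u^D)$.*

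*Proof.* For one such ball, subtract a tangent at $x$ to get $g\ge0$ with $g(x)=0$. The mean $m(t)$ of $g$ on the sphere of radius $t$ is convex and nondecreasing, with $m(0)=0$.

Jensen's inequality on balls of radius $R$ gives $g\le3^Dm(3R)$ on $B(x,2R)$. Subgradients of $g$ on $B(x,R)$ therefore have norm at most $3^Dm(3R)/R$, so $m(3R)\ge cKR^2$. By the divergence theorem, the positive measure $\Delta h$ satisfies

$$\Delta h(B(x,3R))\ge cR^{D-2}m(3R)\ge cKR^D .$$

Since $R\le2u$, all the tripled balls lie in $B(0,1+6u)$, where $\Delta h$ has mass at most $CL(1+u)^{D-1}$. Vitali's covering lemma finishes the proof. □

The next lemma is a self-bounding argument (Boucheron et al., 2013).

**Lemma 2.** *Let $F$ be the cost of the near pairs $(a,b)$ satisfying a deterministic condition on $(x_a,x_b)$. If $\mathbb EF=O(a_T)$, then $F-\mathbb EF=o(a_T)$ in probability.*

*Proof.* Let $F_v$ be the cost after deleting point $v$. The function $(2\|x-x_v\|/r_0-1)_+$ serves all near pairs involving $v$, so $0\le F-F_v\le2/r_0$.

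If there are $n$ points, each pair is served by at least $n-2$ of the functions attaining the $F_v$. Summing those functions gives $(n-2)F\le\sum_vF_v$, that is, $\sum_v(F-F_v)\le2F$. The Poisson Poincaré inequality (Last & Penrose, 2017) now gives

$$\operatorname{Var}F\le\mathbb E\sum_v(F-F_v)^2\le4\,\mathbb EF/r_0=o(a_T^2).\qquad\square$$

For upper bounds, *pad* the sample with extra points so that every class is a homogeneous Poisson process of intensity $CT$ on $\mathbb R^D$. Let $P$ be a set of near pairs $(a,b)$ of the padded sample with $x_a\in\mathbb B$. Call $P$ *radial* if membership depends only on $x_a$, the length of the pair, and the distances from $x_a$ to the other points within distance $r$. Define

$$\delta(P)=a_T^{-D}\ \mathbb E\sum_{(a,b)\in P}\|x_a-x_b\|^{-D}.$$

Since $\log(r/r_0)=O(\log T)$, always $\delta(P)\le C$.

**Lemma 3.** *A radial set $P$ has expected cost at most $C\delta(P)^ca_T$.*

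*Proof.* **Groups.** Tile space by cubes of side $r$, and rank the points of each class within each cube at random. Group the pairs by the class of $a$, its rank $k$, and the coordinates of its cube modulo 3.

Fix a group. The balls of radius $r$ around its first points are disjoint. Condition on the ranked points of that class, and on the distance from every other point in these balls to the center of its ball. This determines the set $S_0$ of pairs of $P$ in the group. The directions of the vectors $z_e=x_b-x_a$, for $e=(a,b)\in S_0$, remain independent and uniform.

**Rounds.** In round $j\ge0$, give each $e=(a,b)\in S_j$ the mass $m_e=2^j\|z_e\|^{-D}$ at $x_a$. Put $Y_j=a_T^{-D}\sum_{S_j}m_e$. The Fact gives a convex function $h_j$ with this Monge–Ampère measure and Lipschitz constant $a_T(Y_j/\omega)^{1/D}$.

By John's theorem, $\partial h_j(x_a)$ contains an ellipsoid $w_a+E_a$, with $E_a$ centered at zero, of volume at least $D^{-D}m_e$. Choose the tangent with slope $w_a$. Then $e$ is served unless

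$$\max_{v\in E_a}v^\top z_e<1. \tag{2}$$

Let $S_{j+1}$ consist of the pairs of $S_j$ satisfying (2).

Condition (2) has two consequences. First, $z_e$ lies in the polar ellipsoid, whose volume is $\omega^2/\operatorname{vol}E_a\le C2^{-j}\|z_e\|^D$. So at most a fraction $C2^{-j}$ of directions satisfy (2). Second, some semi-axis of $E_a$ is shorter than $1/\|z_e\|$. Comparing with the volume of $E_a$ gives

$$\operatorname{diam}\partial h_j(x_a)\ge c\,2^{j/D^2}m_e^{1/D}. \tag{3}$$

For $D=1$, condition (2) is impossible once $j\ge1$.

**Survival probabilities.** Given $S_1,\dots,S_j$, the directions of pairs in $S_j$ are independent. Each is uniform on the set of directions that satisfied (2) in all earlier rounds. Let $\beta_e$ be the probability of that set, and put $Z_e=1/\beta_e$ for $e\in S_j$ and $Z_e=0$ otherwise.

As $j$ increases, $Z_e$ and $Z_eZ_{e'}$ for $e\ne e'$ are supermartingales starting at one. The conditional probability that $e\in S_{j+1}$ is at most $\pi_e=\min(1,C2^{-j}Z_e)$. Averaging over directions,

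$$\mathbb E\pi_e^2\le C2^{-j},\qquad\mathbb E\pi_e\pi_{e'}\le C4^{-j}. \tag{4}$$

Let $B_e=B(x_a,m_e^{1/D}/a_T)$ and $N=\sum_{e\in S_0}\pi_e\mathbf 1_{B_e}$. We claim that

$$\mathbb E\int N^2\le C. \tag{5}$$

Indeed, if $e$ ranges over all near pairs with $x_a\in\mathbb B$, the function $\mathbb E\sum_e\mathbf 1_{B_e}$ has supremum and integral at most $C2^j$. With (4), this bounds the diagonal terms and the terms involving four distinct points. It also bounds the terms sharing a point, because a point has $O(Tr^D)=O(1)$ further neighbors within distance $r$ on average.

**Decay.** Let $V$ be the union of the $B_e$ over pairs of $S_j$ satisfying (3). Lemma 1 gives $\operatorname{vol}V\le C2^{-j/D^2}(1+Y_j)$. Only these pairs can survive, so (5) and Cauchy–Schwarz give

$$\mathbb EY_{j+1}\le C\,\mathbb E\int_VN\le C\,2^{-j/(2D^2)}(1+\mathbb EY_j)^{1/2}.$$

Thus $\mathbb EY_j$ is bounded, and hence at most $C2^{-cj}$. In particular, $S_j$ is almost surely empty for large $j$.

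Also $Y_j\le2^jY_0$. We have $\mathbb EY_0\le\min(\delta(P),C2^{-k})$, since a cube contains $k$ or more points with probability at most $C2^{-k}$. A weighted geometric mean of these bounds gives $\mathbb EY_j\le C\delta(P)^c2^{-c(j+k)}$. The sum of the $h_j$ over all rounds and groups serves $P$, and Jensen's inequality bounds its expected Lipschitz constant as claimed. □

The last lemma uses Macbeath regions and their engulfing property (Ewald et al., 1970).

**Lemma 4.** *Suppose two classes have densities bounded below on a ball. Then w.h.p. every MM that fits the examples in this ball has at least $cT$ hyperplanes.*

*Proof.* Rescale the ball to $2\mathbb B$. Call two centrally symmetric convex bodies *$K$-close* if each lies in the $K$-fold dilate of the other about its center. Nested concentric bodies of comparable volume are $C$-close.

Fix a maximal family $\mathcal N$ of ellipsoids, no two of them 2-close. By affine invariance and compactness, each body is $K$-close to at most $C(K)$ members. By John's theorem, we can assign to each body a $C$-close member contained in it.

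Let $h$ be the envelope of $k$ hyperplanes. For $0\le t\le\infty$, define the symmetric convex set

$$V(x,t)=\{y\in\mathbb B:\ h(x+y)+h(x-y)-2h(x)\le t\}.$$

After subtracting a tangent at $x$, we have $0\le h\le t/2$ on $x+V(x,t)/2$. So $u\in V(x,t)/4$ implies $V(x,t)/4\subseteq V(x+u,t)$. Applying this in both directions gives

$$\tfrac14V(x,t)\subseteq V(x+u,t)\subseteq4V(x,t)\qquad\text{for }u\in\tfrac1{16}V(x,t). \tag{6}$$

Consider the bodies $x+V(x,t)$ with $x\in\mathbb B$ and volume in $[v,2v]$. Suppose the $\frac1{16}$-dilates of two of them meet at $z$. Then the bodies are $C$-close, by (6) and because the sets $V(z,t)$ are nested. At most $C/v$ such dilates can be disjoint.

Summing over dyadic $v\ge c/k$, only $Ck$ members of $\mathcal N$ are assigned to these bodies. Join $C$-close members of $\mathcal N$ by edges, which gives a graph of bounded degree. The assigned members form a connected set containing the one assigned to $\mathbb B$, because $V(x,t)$ grows to $\mathbb B$ with continuously varying volume. There are at most $e^{Ck}$ such connected sets.

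The linearity cells of $h$ that occupy at least a fraction $1/(2k)$ of $\mathbb B$ cover half of it. For each, let $x$ be the center of the John ellipsoid of its intersection with $\mathbb B$. Then $x+V(x,0)$ contains that ellipsoid and lies in the cell and in $2\mathbb B$.

The assigned members, with the labels of their cells, thus form one of at most $e^{Ck}$ deterministic lists of non-overlapping labeled ellipsoids of total volume at least $c$. A fixed list contains no wrongly labeled example with probability at most $e^{-cT}$. A union bound completes the proof. □

*Proof of Theorem 1.* Lemmas 2 and 3 give $L_T\le Ca_T$. Using one tangent per example gives $R_T\le TL_T^2$.

For the lower bounds, choose a ball $B_0$ on which two classes have densities bounded below. Let $B_1$ be the concentric ball of half the radius, and let $F$ be the cost of the near pairs in $B_1$.

For each such pair of length $d\le s$, take the ball $B(x_a,1/(da_T))$. It contains $x_b$, and (1) in both directions forces slopes differing by $2/d$ within it. By Lemma 1, the union $V$ of these balls has volume at most $C(u+u^D)$ with $u=F/a_T$. Since $V\subseteq2\mathbb B$, its volume is at most $Cu$.

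Let $N$ count the balls covering a point. Then $\mathbb E\int N\ge c$, because $\log(s/r_0)\ge c\log T$. As in (5), $\mathbb E\int N^2\le C$. Cauchy–Schwarz gives $\mathbb E\operatorname{vol}V\ge c$, so $\mathbb EF\ge ca_T$. By Lemma 2, w.h.p. every fitting MM has a weight $w$ with $\|w\|\ge ca_T$ that wins at some $x\in B_1$. This bounds $L_T$ from below.

By monotonicity of subgradients, every weight that wins at a point $y\ne x$ of the cone $w^\top(y-x)\ge\|w\|\|y-x\|/2$ has norm at least $\|w\|/2$. This cone contains one of finitely many fixed balls in $B_0$. Lemma 4 gives

$$\sum_j\|w_j\|^2\ge cT\|w\|^2, \tag{7}$$

which bounds $R_T$ from below. □

### B. Proof of Theorem 2

We use a blow-up argument in the spirit of Fonseca & Müller (1992). A solution that works near one point will be copied everywhere by affine maps.

For positive definite $A$, let $E(x,A,\sigma)=x+\sqrt\sigma A^{-1/2}\mathbb B$. Take the cubes of a grid of side $s$ that lie in $\mathbb B$, and call their images the *boxes* of this ellipsoid. A box holds a *lone pair* if it contains exactly two examples and their labels differ.

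We compare lone pairs with a model $\mathcal M_T(\sigma,\kappa)$. In the model, each of the cubes independently receives two uniform points with probability $\sigma^DT^2s^{2D}/\kappa$.

Let $x$ be a continuity point of the $p_i$. Pulled back to $\mathbb B$, the lone pair of a box has density

$$\sigma^DT^2s^{2D}\,\frac{q(x)+o(1)}{\det A}$$

with respect to the law of two uniform points, as $T\to\infty$ and then $\sigma\to0$. The same holds for translates of the ellipsoid by $O(\sqrt\sigma)$. Different boxes are independent. Hence, for small $\sigma$ and large $T$:

- if $\det A<\kappa q(x)$, the lone pairs can be thinned to a copy of $\mathcal M_T(\sigma,\kappa)$;
- if $\det A>\kappa q(x)$, they can be completed to a copy.

Call the model *$\eta$-good* if some convex $g$ on $\mathbb B$ serves its pairs in both directions and satisfies

$$\big|g(y)-\sigma a_T\|y\|^2/2\big|\le\eta\sigma a_T .$$

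Along a given sequence of $T$, call $\kappa$ *attainable* if for every $\eta>0$,

$$\lim_{\sigma\to0}\ \liminf_T\ \mathbb P\big(\mathcal M_T(\sigma,\kappa)\text{ is }\eta\text{-good}\big)=1 .$$

**Lemma 5.** *Suppose $h_T$ fits the sample w.h.p. and $h_T/a_T\to h$ as in Theorem 2(a). If with positive probability $\det\nabla^2h<\kappa_0q$ on a set of positive volume, then $\kappa_0$ is attainable.*

*Proof.* By Fubini's theorem there are a continuity point $x$, a rational positive definite $A$ with $\det A<\kappa_0q(x)$, and $\beta>0$, such that with probability at least $2\beta$ the function $h$ has a Taylor expansion at $x$ with Hessian at most $A$.

Fix $\eta$ and $n$. Place $n$ disjoint translates of $E(x,A,\sigma)$ inside $E(x,A,C_n\sigma)$. Consider the functions that, after adding a convex polynomial of degree at most two, are strictly within $\eta\sigma$ of $y^\top Ay/2$ on the larger ellipsoid. They form an open set. For small $\sigma$ it contains $h$ with probability exceeding $\beta$, so for large $T$ it contains $h_T/a_T$ with probability exceeding $\beta$.

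On this event, if $h_T$ fits, the $n$ independent copies of the model obtained from the translates are all $\eta$-good. Each is therefore good with probability at least $\beta^{1/n}-o(1)$. Let $n\to\infty$. □

**Lemma 6.** *Let $\kappa_0$ be attainable. Then for any class densities, the conclusion of Theorem 2(b) holds for every convex $\lambda$-Lipschitz $\psi$ with $\det\nabla^2\psi>\kappa_0q$ almost everywhere on $\mathbb B$.*

*Proof.* Fix a small $\theta>0$. For almost every $x\in\mathbb B$, choose $b\in(0,1)$ such that $A=\nabla^2\psi(x)/(1+2b)$ has $\det A>\kappa_0q(x)$. Put $\eta=b\theta/3$. For all small $\sigma<\theta$, two things hold in the coordinates $y\in\mathbb B$ of $E(x,A,\sigma)$:

- $\psi$ minus its tangent at $x$ is within $\eta\sigma$ of $\sigma(\frac12+b)\|y\|^2$;
- for large $T$, the lone pairs lie in an $\eta$-good copy of the model with probability at least $1-\theta$.

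By Vitali's covering theorem, finitely many disjoint such ellipsoids cover all but volume $\theta$ of $\mathbb B$.

In each good ellipsoid, let $\tilde g$ be the sum of $g$, the tangent of $a_T\psi$ at its center, and the constant $\sigma a_Tb(1-\theta)$. Then

$$\left|\frac{\tilde g-a_T\psi}{\sigma a_T}-b\,(1-\theta-\|y\|^2)\right|\le2\eta .$$

So $\tilde g<a_T\psi$ near the boundary, and $\tilde g>a_T\psi$ where $\|y\|^2\le1-2\theta$.

Replace $a_T\psi$ by $\max(a_T\psi,\tilde g)$ in each good ellipsoid. The result is convex and within $C\theta a_T$ of $a_T\psi$. It is $\lambda a_T$-Lipschitz, because it equals $a_T\psi$ outside a bounded set. It serves every lone pair in the regions $\|y\|^2\le1-2\theta$.

Let $U$ be the complement in $\mathbb B$ of the regions $\|y\|^2\le1-3\theta$ of good ellipsoids. Then $\operatorname{vol}U\le\sqrt\theta$ with probability at least $1-C\sqrt\theta$. For large $T$, each unserved near pair $(a,b)$ is of one of three kinds.

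1. The point $x_a$ lies in $U$. For a fixed $U$, these pairs form a radial set with $\delta\le C\operatorname{vol}U$. Only finitely many sets $U$ can occur, so by Lemmas 2 and 3 their cost is w.h.p. at most $(C(\operatorname{vol}U)^c+o(1))a_T$.
2. The point $x_a$ is within $\|x_a-x_b\|$ of the boundary of its box. These pairs form a radial set with $\delta=O\big(\frac1{\log T}\int_{r_0}^r\min(1,t/s)\frac{dt}t\big)=o(1)$.
3. A third point of the padded sample is within $r/\sqrt{\log T}$ of $x_a$. These pairs form a radial set with $\delta=O((\log T)^{-D/2})$.

By Lemma 3, the last two kinds cost $o(a_T)$ in probability. Add functions serving all three kinds and the longer pairs, each normalized to vanish at zero. Since $\theta$ is arbitrary, the lemma follows. □

*Proof of Theorem 2.* Take a reference sample with two classes and $p_1=p_2=\mathbf 1_{\mathbb B}$. Let $F^\circ$ be the cost of its near pairs, and define $\kappa_T=(\mathbb EF^\circ/a_T)^D$. Appendix A shows that $c\le\kappa_T\le C$ for large $T$. When $\kappa_T\to\kappa$, Lemma 2 shows that the optimal Lipschitz constant for the reference sample is $(\kappa^{1/D}+o(1))a_T$.

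Suppose (a) fails. By Lemma 5, some $\kappa_0<\kappa$ is attainable. Choose $\lambda$ with $\kappa_0<\lambda^D<\kappa$, and let $\psi$ be a convex $\lambda$-Lipschitz extension of $\lambda\|x\|^2/2$ from $\mathbb B$. Lemma 6 then fits the reference sample with Lipschitz constant $(\lambda+o(1))a_T$, a contradiction.

For (b), every subsequence has a further subsequence along which the rescaled optimal fits of the reference sample converge in distribution. The limit $h$ is $\kappa^{1/D}$-Lipschitz, so $\int_{\mathbb B}\det\nabla^2h\le\omega\kappa$. By Lemma 5, every $\kappa_0>\kappa$ is attainable. Apply Lemma 6 to $(1+\theta)\psi+\theta\sqrt{1+\|x\|^2}$ with $\kappa_0=(1+\theta)^D\kappa$ and $\theta$ small. □

### C. Proof of Theorem 4

Pass to a subsequence with $\kappa_T\to\kappa$, and define $\lambda$ by $\omega\lambda^D=\kappa\int q$. Let $\rho$ be the uniform distribution on $\Omega$. Outside a closed null set, the class densities on $\Omega$ are locally constant and form a permutation of one fixed vector. In particular, $q$ is constant on $\Omega$.

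**Counting hyperplanes.** We use a subadditivity argument of the kind in Steele (1981). Let $k(S)\le|S|$ be the least number of hyperplanes that fit $S$. This is subadditive over the cubes of a grid: add to the hyperplanes of each cube a large common multiple of the tangent of $\|x\|^2$ at its center.

For the homogeneous process, let $\nu$ be the infimum of $\mathbb Ek(S)/\mathbb E|S|$ over cubes of all sizes. Let $Q\subset\Omega$ be a cube on which the concept is constant, and let $k(Q)$ be the count for its examples. Then $\mathbb Ek(Q)/T\ge\nu\rho(Q)$. Subadditivity and the law of large numbers give $\mathbb E\big(k(Q)/T-\nu\rho(Q)\big)_+\to0$. Therefore

$$k(Q)/T\to\nu\rho(Q)\quad\text{in probability}. \tag{8}$$

Lemma 4 shows that $\nu>0$.

**Upper bound.** Fix $\varepsilon>0$. Tile space by cubic *blocks* of side $mr$, where $m$ is fixed so that the ratio defining $\nu$ is at most $\nu+\varepsilon$. By Theorem 2(b), w.h.p. there is a fitting $Ca_T$-Lipschitz function $G$ such that $G-\varepsilon a_T\|x\|^2$ is convex on $2\mathbb B$ and $G/a_T\to\psi=\lambda\varphi+\varepsilon\|x\|^2$ on $\mathbb B$. We will flatten $G$ on small convex sets and use few hyperplanes there.

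Call $x$ *regular* if $\operatorname{diam}\partial G(B(x,u))\le Ka_Tu$ for all $u\le1$. By Lemma 1, a large constant $K$ makes all but volume $\varepsilon$ of $\Omega$ regular. Let $\ell_x$ be a tangent at a regular point, and let $t\in[\varepsilon a_Tu^2/4,\ \varepsilon a_Tu^2/2]$. The *section* $\{G\le\ell_x+t\}$ lies between $B(x,\varepsilon u/(4K))$ and $B(x,u)$.

We use the scales $u_i=\Lambda^{n+1-i}mr$ for $i=1,\dots,n$, where $n$ and then $\Lambda$ are large constants. Put $b_T=\log\log T$. Call $x$ *tame* if the blocks meeting $B(x,u_1)$ contain at most $b_T$ examples, and their optimal MMs can be combined as above with slopes at most $b_T/r$. In units of $r$, the laws of the required bounds are tight. So the points that are not tame have expected volume $o(1)$.

At a tame point, choose $t$ so that $|G-\ell_x-t|>b_T^2$ at every example in $B(x,u_i)$. This is possible because $a_Tr^2=(\log T)^{1/D}$ is much larger than $b_T^3$.

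At stage $i$, let $X_i$ be the set of regular tame points farther than $u_i$ from all earlier sections. Take sections of scale $u_i$ at a maximal $3u_i$-separated subset of $X_i$. They are disjoint, and have total volume at least $(\varepsilon/12K)^D\operatorname{vol}X_i$. If $n$ is large, some $X_i$ thus has volume at most $\varepsilon$, and we stop there.

Each section is convex and contains a ball comparable to its scale. For large $\Lambda$, its boundary layers at the later scales and at the block scale are therefore an arbitrarily small fraction of its volume. So the blocks not contained in a section occupy volume $O(\varepsilon)$ of $\Omega$. By Cauchy–Schwarz, they hold $O(\sqrt\varepsilon\,T)$ examples w.h.p.

Start with the tangents of $G$ at all examples. In each section, replace them by the combined MM of the blocks, shifted so that its envelope vanishes at $x$, plus $\ell_x+t$. Before $\ell_x+t$ is added, this envelope has absolute value at most $b_T\|y-x\|/r$ at $y$.

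The new envelope is thus at least $G+1$ at examples in the section, by the choice of $t$. It is at most $G-1$ at all other examples, by the choice of $t$ within $B(x,u_i)$ and by strong convexity beyond it. Hence the resulting MM fits.

Delete the hyperplanes that win at no example. Each block inside a section keeps at most its own optimal number, and each remaining example accounts for at most one. Near almost every $x$, the slopes divided by $a_T$ tend to $\nabla\psi(x)$. The law of large numbers for the blocks, followed by $\varepsilon\to0$, gives

$$\frac{R_T}{Ta_T^2}\le\nu\int\|\lambda\nabla\varphi\|^2d\rho+o(1)=\frac{\nu\lambda^2D}{D+2}+o(1) \tag{9}$$

in probability.

**Lower bound and shape.** Let $h_T$ be an optimal envelope. All class densities are bounded below on $\Omega$, so the argument for (7) applies on every compact subset of its interior. The slopes there are therefore $O(a_T)$.

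After normalizing, passing to a subsequence and using Skorokhod's representation, we may assume that $h_T/a_T\to h$ locally uniformly almost surely. We may also assume that (9), and (8) for all rational cubes, hold almost surely. Theorem 2(a) gives $\det\nabla^2h\ge\kappa q$.

Fix $\theta>0$. At almost every $x$, the function $h$ has a Taylor expansion with positive definite Hessian. So for every small enough rational cube $Q$ containing $x$, and all large $T$, each hyperplane winning in the concentric cube $(1-\theta)Q$ has slope within $\theta a_T$ of $a_T\nabla h(x)$. It also lies strictly below $h_T$ on $\partial Q$, and hence outside $Q$.

Disjoint such cubes therefore use different hyperplanes. Vitali's covering theorem and (8) give, as $\theta\to0$,

$$\liminf\frac{R_T}{Ta_T^2}\ge\nu\int\|\nabla h\|^2d\rho . \tag{10}$$

Since $\det\nabla^2h\ge\kappa q$, the image of $\rho$ under $\nabla h$ has density at most $1/(\omega\lambda^D)$. Among such distributions, the uniform one on $\lambda\mathbb B$ uniquely minimizes the second moment, with value $\lambda^2D/(D+2)$.

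By (9) and (10), $\nabla h$ carries $\rho$ to this distribution. Uniqueness of the transport map gives $\nabla h=\lambda\nabla\varphi$ almost everywhere on $\Omega$. Since $L_T/a_T\to\lambda$, both claims follow. □
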